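\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Eo}{\mathbf E}
\newcommand{\Do}{\mathbf D}
\newcommand{\No}{\mathbf N}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Jo}{\mathbf J}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
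\newtheorem{cond}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist{topsep=0.2em,itemsep=0em}

\title{The Sampling Threshold for Polynomial-Time\\ Reconstruction with Augmented NETT Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented NETT (aNETT) regularizes an inverse problem with an autoencoder. Its convergence theory concerns global minimizers of a non-convex functional. We determine how much data is needed before their accuracy can be guaranteed in polynomial time. For autoencoders with Lipschitz constant $L$, the critical sampling rate is $1-L^{-2}$. For data acquired in a fixed number of views, we construct exact ReLU autoencoders of polynomial size, with an almost flat signal manifold, for which aNETT minimizers recover every signal stably from any single view. At or above the critical rate, a simple iteration reaches the same order of accuracy. Below it, no polynomial-time method improves on a linear reconstruction for a typical signal, even with all network weights and unlimited training data. We prove that such models exist if and only if injective one-way functions exist. Under the decisional Diffie--Hellman assumption, we obtain the same threshold for random subsampling of individual coefficients.
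\end{abstract}

\section{Introduction}

Many imaging tasks amount to estimating a signal $x^\dagger\in\R^n$ from undersampled data
\begin{equation}\label{eq:ip}
y^\delta=\Ko x^\dagger+\eta^\delta ,\qquad \norm{\eta^\delta}\le\delta ,
\end{equation}
where $\Ko\in\R^{m\times n}$ and the sampling rate $m/n$ is less than one. Learned regularizers supply the missing information through a neural network \cite{arridge,nett,lunz}. If the signals lie in the range of a Lipschitz network with $k$ inputs, then about $k$ random measurements, up to a logarithmic factor, determine them to a prescribed accuracy \cite{bora}.

Much less is known about computing the reconstruction. Inverting a ReLU generator is NP-hard in general \cite{lei}. Efficient recovery from few measurements has been proved under additional assumptions, such as random weights \cite{hand} or access to a nearly exact metric projection onto the signal set \cite{shah,peng}.

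\subsection{The computational problem for aNETT}

Obmann, Nguyen, Schwab and Haltmeier \cite{anett} proposed to use an encoder $\Eo\colon\R^n\to\R^k$ together with a decoder $\Do\colon\R^k\to\R^n$. With the $\ell^1$-penalty of their experiments, the aNETT functional reads
\begin{equation}\label{eq:anett}
\A_{\alpha,y^\delta}(x)\coloneqq\norm{\Ko x-y^\delta}^2+\alpha\Bigl(\norm{\Eo(x)}_1+\frac c2\norm{x-\Do(\Eo(x))}^2\Bigr).
\end{equation}
They prove stability and convergence for global minimizers and leave the analysis of the numerical minimization open. They also observe that a fixed autoencoder resolves new details when the number of CT views is increased.

There is a reason to hope that aNETT is computationally easier than reconstruction with a generator alone. The encoder inverts the decoder, so the known source of hardness is absent. Moreover, $\Do\circ\Eo$ is a readily available substitute for the projection onto the signal manifold. This leads to the question studied here: \emph{given a stable autoencoder that represents the signals exactly, at which sampling rates can the accuracy of aNETT be attained by an efficient algorithm?}

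A sufficient condition is known. Projected gradient schemes converge if the Lipschitz constant $L$ of the network is small in terms of a restricted isometry constant \cite{liu,traonmilin}. For subsampling operators, this condition requires a sampling rate above $1-L^{-2}$, however small the dimension of the manifold is. Traonmilin, Aujol and Guennec \cite{traonmilin} optimize such guarantees within projected gradient methods and raise the question of optimality in larger classes of algorithms. We show that the rate $1-L^{-2}$ is optimal among all polynomial-time algorithms.

\subsection{Main contributions}

\begin{itemize}
\item Our main result is an exact threshold for data consisting of some of $N$ orthogonal views (Theorem~\ref{thm:views}). We construct one autoencoder and one signal distribution that serve for all sampling patterns. Every single view determines the signal stably. If the fraction $\rho$ of measured views is at least $1-L^{-2}$, a simple iteration converges linearly to the signal. If $\rho<1-L^{-2}$, every polynomial-time method has, with probability tending to one, asymptotically at least the error of a linear reconstruction. This covers every solver for \eqref{eq:anett}, as well as post-processing networks and learned iterative schemes trained for the sampling pattern at hand.

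\item We identify the complexity assumption behind this threshold. Such models exist if and only if there are injective one-way functions in the sense of Condition~\ref{cond:owf}. Under a standard stronger assumption, the same threshold holds for a random mask of individual coefficients, drawn independently of the model (Theorem~\ref{thm:pixels}).

\item The hard models have the properties that training aims for (Theorem~\ref{thm:relu}). Both maps are ReLU networks of polynomial size, $\Eo\circ\Do$ is exactly the identity, and $\Do$ changes distances by a factor arbitrarily close to one. The autoencoder also removes small perturbations of a signal in all but $k+1$ directions.
\end{itemize}

The closest earlier hardness result that we know is due to Gupta, Jalal, Parulekar, Price and Xun \cite{gupta}. They use one-way functions to show that posterior sampling with diffusion priors is intractable. Their result involves neither a Lipschitz encoder nor a restricted isometry, and it does not locate a critical sampling rate. Error-correcting codes and cryptography were combined in \cite{degwekar} to obtain hardness of robust classification. The other ingredients that we borrow are credited where they are used.

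\subsection{Outline}

Section~\ref{sec:analysis} contains the error estimates and the geometric construction. In Section~\ref{sec:networks} we realize this construction exactly by ReLU networks of polynomial size. The two threshold theorems are proved and discussed in Section~\ref{sec:application}. Section~\ref{sec:conclusion} gives a summary and an open problem.

\section{Mathematical analysis}\label{sec:analysis}

In this section we first record the error estimates for global minimizers and for a projected iteration. We then construct almost flat manifolds whose encoder responds to a prescribed detail only inside prescribed cones. Norms without a subscript are Euclidean, and $s_+\coloneqq\max\{s,0\}$.

\subsection{Assumptions and error estimates}

We write $\No\coloneqq\Do\circ\Eo$ and $\M\coloneqq\Do(\R^k)$. In \eqref{eq:anett} we take $c=2/\alpha$, so that both quadratic terms have weight one.

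\begin{cond}[Autoencoder and forward operator]\label{cond:a}\mbox{}
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} $\Eo\circ\Do=\Id$ and $\Lip(\Eo)\Lip(\Do)\le L$.
\item $\Ko$ has orthonormal rows.
\item $x^\dagger\in\M$ and $\norm{y^\delta-\Ko x^\dagger}\le\delta$.
\item\label{a4} For some $\rho\in(0,1]$ and all $x\in\M$, we have $\norm{\Ko(x-x^\dagger)}^2\ge\rho\norm{x-x^\dagger}^2$.
\end{enumerate}
\end{cond}

If $\sqrt{n/m}\,\Ko$ is almost an isometry on $\M$, then \ref{a4} holds with $\rho$ close to the sampling rate $m/n$. The following estimates are standard; compare \cite{bora} for \ref{est-a} and \cite[Theorem~2.1]{traonmilin} for \ref{est-b}.

\begin{proposition}[Minimizers and projected iteration]\label{prop:est}
Let Condition~\ref{cond:a} hold.
\begin{enumerate}[label=(\alph*)]
\item\label{est-a} Every $x\in\R^n$ satisfies $\norm{x-x^\dagger}\le\rho^{-1/2}\bigl(3\A_{\alpha,y^\delta}(x)^{1/2}+\delta\bigr)$. If $\alpha\norm{\Eo(x^\dagger)}_1\le\delta^2$, then every global minimizer has error at most $6\delta/\sqrt\rho$.
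\item\label{est-b} If $q\coloneqq L\sqrt{1-\rho}<1$ and $x_0\in\M$, then the iterates $x_{j+1}\coloneqq\No\bigl(x_j+\Ko^\top(y^\delta-\Ko x_j)\bigr)$ satisfy
\begin{equation}\label{eq:linear}
\norm{x_j-x^\dagger}\le q^j\norm{x_0-x^\dagger}+\frac{L\delta}{1-q}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{est-a}: By \ref{a4},
\[
\sqrt\rho\,\norm{\No(x)-x^\dagger}\le\norm{\No(x)-x}+\norm{\Ko x-y^\delta}+\delta .
\]
The two norms on the right are at most $\A_{\alpha,y^\delta}(x)^{1/2}$, so the triangle inequality gives the first claim. The second follows from $\A_{\alpha,y^\delta}(x^\dagger)\le2\delta^2$.

\ref{est-b}: We have $\No(x^\dagger)=x^\dagger$ and $x_j\in\M$. Hence
\[
\norm{x_{j+1}-x^\dagger}\le L\norm{(\Id-\Ko^\top\Ko)(x_j-x^\dagger)}+L\delta\le q\norm{x_j-x^\dagger}+L\delta .\qedhere
\]
\end{proof}

Thus global minimizers are accurate for every $\rho>0$, whereas the estimate for the iteration requires $\rho>1-L^{-2}$.

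\subsection{A slow rotation}

Our manifolds turn by a right angle while hardly changing distances. The tool is the logarithmic spiral map, which is classical in the study of near-isometries \cite{john,matouskova}. We need a localized, piecewise affine version. We call a continuous map \emph{rational piecewise affine} if it has finitely many affine pieces, all with rational coefficients.

\begin{lemma}[Slow rotation]\label{lem:twist}
For every $\eta\in(0,1/2)$ there are an integer $R\ge2$ and homeomorphisms $\varphi_r$ of $\R^2$, $r\in\R$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item\label{tw-a} Both maps $(\zeta,r)\mapsto\varphi_r^{\pm1}(\zeta)$ are rational piecewise affine, and
\[
\norm{\varphi_r^{\pm1}(\zeta)-\varphi_{r'}^{\pm1}(\zeta')}\le(1+\eta)\norm{\zeta-\zeta'}+\eta\abs{r-r'}.
\]
\item\label{tw-b} $\varphi_r(\zeta)=\zeta$ if $\norm\zeta\le1/R$, if $\norm\zeta\ge R$, or if $\abs r\ge R$.
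\item\label{tw-c} $\varphi_0(1,0)=(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Choose a smooth $\chi\colon\R\to[0,1]$ supported in $(-1,1)$, with $\chi(0)=1$ and $\abs{\chi'}\le2$. For $A>0$ set
\[
\Theta(\zeta,r)\coloneqq\frac\pi2\,\chi\Bigl(\frac{\log\abs\zeta}{A}\Bigr)\chi(e^{-2A}r),\qquad\psi_r(\zeta)\coloneqq e^{i\Theta(\zeta,r)}\zeta ,
\]
with $\Theta(0,r)\coloneqq0$. Since $\psi_r$ preserves the modulus, its inverse is $\zeta\mapsto e^{-i\Theta(\zeta,r)}\zeta$. We have $\abs\zeta\,\norm{\nabla_\zeta\Theta}\le\pi/A$ and $\abs\zeta\,\abs{\partial_r\Theta}\le\pi e^{-A}$. For large $A$, the maps $\psi_r^{\pm1}$ therefore satisfy the estimate in \ref{tw-a} with $\eta/4$ in place of $\eta$.

The function $\psi_r(\zeta)-\zeta$ is smooth on $\R^3$ and has compact support in $\{\zeta\ne0\}$. Round its values on the grid $j^{-1}\mathbb Z^3$ to the nearest points of $j^{-2}\mathbb Z^2$, and interpolate linearly on the standard triangulation. Call the result $\varphi_r(\zeta)-\zeta$. Then \ref{tw-c} holds, and so does \ref{tw-b} for large $j$ and $R$.

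As $j\to\infty$, the Lipschitz constant of $\varphi-\psi$ on $\R^3$ tends to zero. By the contraction principle, $\varphi_r=(\Id+(\varphi_r-\psi_r)\circ\psi_r^{-1})\circ\psi_r$ is then a homeomorphism. For large $j$ we get $\Lip(\varphi_r^{\pm1})\le1+\eta$, and $\varphi$ is $(\eta/2)$-Lipschitz in $r$. It follows that $\varphi_r^{-1}$ is Lipschitz in $r$ with constant $(1+\eta)\eta/2\le\eta$. Finally, the inverse of the rational piecewise affine homeomorphism $(\zeta,r)\mapsto(\varphi_r(\zeta),r)$ is again rational piecewise affine.
\end{proof}

By \ref{tw-b}, each $\varphi_r$ maps the open disc of radius $R$ onto itself.

\subsection{Almost flat autoencoders}\label{ssec:flat}

Fix $\eta,R,\varphi$ as in Lemma~\ref{lem:twist}, and numbers $\tau\ge0$ and $S\ge8R$. Let $\W$ be a finite set. For each $w\in\W$ take a center $\sigma_w\in\R^k$ and unit vectors $u_w\in\R^k$ and $v_w\in\R^d$. We assume that distinct centers have distance at least $S$. On both $\R^k$ and $\R^d$, let $\nu$ denote a $1$-Lipschitz function with
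\begin{equation}\label{eq:nu}
\norm x/(1+\eta)\le\nu(x)\le\norm x .
\end{equation}

For $w\in\W$ and $(\xi,h)\in\R^k\times\R^d$, introduce the coordinates
\[
a\coloneqq\ip{\xi-\sigma_w,u_w},\qquad p\coloneqq\xi-\sigma_w-au_w,\qquad b\coloneqq\ip{h,v_w},
\]
and the thresholded coefficient
\[
\tilde b\coloneqq\sign(b)\Bigl(\abs b-\bigl(\tau\nu(h-bv_w)-\tfrac1{2R}\bigr)_+\Bigr)_+ .
\]
We define
\begin{align}
\Do_w(\xi)&\coloneqq(\sigma_w+p+a'u_w,\;b'v_w),&&\text{where }(a',b')\coloneqq\varphi_{\nu(p)}(a,0),\label{eq:dec}\\
\Eo_w(\xi,h)&\coloneqq\sigma_w+p+a''u_w,&&\text{where }(a'',b'')\coloneqq\varphi_{\nu(p)}^{-1}(a,\tilde b).\label{eq:enc}
\end{align}
The cell $B_w\coloneqq\{\xi:\abs a<R,\ \nu(p)<R\}$ lies in the open ball of radius $2R$ around $\sigma_w$. For $\xi\notin B_w$ we have $\Do_w(\xi)=(\xi,0)$ and $\Eo_w(\xi,h)=\xi$. We let $\Do$ and $\Eo$ agree with $\Do_w$ and $\Eo_w$ when $\xi\in B_w$. When $\xi$ lies in no cell, we set $\Do(\xi)\coloneqq(\xi,0)$ and $\Eo(\xi,h)\coloneqq\xi$.

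\begin{proposition}[Geometry of the autoencoder]\label{prop:geo}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item\label{g-a} $\Eo\circ\Do=\Id$, $\Lip(\Do)\le1+2\eta$ and $\Lip(\Eo)\le(1+2\eta)\sqrt{1+\tau^2}$. Moreover, $\norm{\xi-\xi'}\le(1+2\eta)\norm{\Do(\xi)-\Do(\xi')}$ for all $\xi,\xi'$.
\item\label{g-b} The points $x_w\coloneqq(\sigma_w,v_w)$ lie in $\M$. If $x,x'\in\M$ and $x-x'=(\xi,h)$, then $\norm h\le2R\norm\xi/(S-4R)$, or $h\in\R v_w$ for some $w$. If $x'=x_{w'}$, we can take $w=w'$.
\item\label{g-c} If $\norm e\le1/(1+2R\tau)$, then $\norm{\No(x_w+e)-x_w}\le(1+2\eta)^2\norm{P_we}$, where $P_w$ is the orthogonal projection onto $\R^k\times\R v_w$.
\item\label{g-d} If $\Eo(\xi,h)\ne\xi$, then $\xi\in B_w$ for some $w$, and in the corresponding coordinates
\begin{equation}\label{eq:active}
\abs a>\tfrac1{2R}\qquad\text{or}\qquad\abs b>\max\bigl\{\tfrac1{2R},\,\tau\nu(h-bv_w)\bigr\}.
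\end{equation}
If $\Do(\xi)\ne(\xi,0)$, then $\xi\in B_w$ for some $w$ and the first alternative holds.
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{g-a}: By Lemma~\ref{lem:twist}\ref{tw-a}, the maps $(p,\zeta)\mapsto(p,\varphi_{\nu(p)}^{\pm1}(\zeta))$ are $(1+2\eta)$-Lipschitz. The coefficient $\tilde b$ is $1$-Lipschitz in $b$ and $\tau$-Lipschitz in the orthogonal component $h-bv_w$. It is therefore $\sqrt{1+\tau^2}$-Lipschitz in $h$. This proves the Lipschitz bounds for $\Do_w$ and $\Eo_w$. The cells have disjoint closures, so $\Do$ and $\Eo$ agree locally with one of these maps. Hence they satisfy the same bounds locally, and thus globally.

Let $\xi\in B_w$. The first component of $\Do_w(\xi)$ lies in $B_w$ and has the same coordinate $p$. The second component is $b'v_w$, for which $\tilde b=b'$. Thus \eqref{eq:enc} undoes \eqref{eq:dec}. Outside the cells, $\Eo(\Do(\xi))=\xi$ is clear. The decoder does not depend on $\tau$, so the last estimate follows by using the encoder with $\tau=0$.

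\ref{g-b}: Lemma~\ref{lem:twist}\ref{tw-c} gives $x_w=\Do(\sigma_w+u_w)$, and $\sigma_w+u_w\in B_w$. Suppose that the codes of $x$ and $x'$ lie in two different cells. Then the first components of $x$ and $x'$ have distance at least $S-4R$, and their second components have norm at most $R$. In all other cases, at most one cell $B_w$ is involved and $h\in\R v_w$.

\ref{g-c}: The first component of $x_w+e$ lies in $B_w$. At this point $\tau\nu(h-bv_w)\le\tau\norm e\le1/(2R)$, so $\tilde b=b$. Therefore $\norm{\Eo(x_w+e)-\Eo(x_w)}\le(1+2\eta)\norm{P_we}$. Now apply $\Do$.

\ref{g-d}: If both alternatives fail, then $\abs a$ and $\abs{\tilde b}$ are at most $1/(2R)$. Every $\varphi_r$ then fixes $(a,\tilde b)$, so $\Eo(\xi,h)=\xi$. The argument for $\Do$ is the same.
\end{proof}

\section{Network realization}\label{sec:networks}

We now apply the construction with exponentially many cells. By Proposition~\ref{prop:geo}\ref{g-d}, the networks need to know $w$ only when their input is correlated with $u_w$ or $v_w$. We arrange that $w$ can be decoded from any such input. The networks then have polynomial size, and their weights contain no secret information.

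\subsection{Decodable signal details}

Let $Q$ be a power of four. The \emph{graph vector} of a polynomial $f$ over the field $\F_Q$ is the unit vector $\Gamma(f)\in\R^{\F_Q\times\F_Q}$ with entries $Q^{-1/2}$ at the positions $(i,f(i))$ and zeros elsewhere.

We use weighted list decoding of Reed--Solomon codes \cite{gs,kv} in the following form \cite[Chapter~6]{guruswami}. Given $1\le t<Q$ and non-negative rational weights $\omega_{i,j}$, not all zero, one can list in polynomial time all $f$ of degree at most $t$ with
\[
\sum_i\omega_{i,f(i)}\ge\Bigl(t\sum_{i,j}\omega_{i,j}^2\Bigr)^{1/2}+\max_{i,j}\omega_{i,j}.
\]
Apply this to the positive parts of $h$ and $-h$, for a rational vector $h\ne0$. We can then list all $f$ of degree at most $t$ with
\begin{equation}\label{eq:kv}
\abs{\ip{h,\Gamma(f)}}\ge\frac{\sqrt t+1}{\sqrt Q}\,\norm h .
\end{equation}

For $\lambda\ge2$, take the power of four $Q\in[\lambda^2,4\lambda^2)$ and set $k\coloneqq Q^2$. For $w\in\{0,1\}^\lambda$, let $G(w)\in\R^k$ be the graph vector of the polynomial with coefficient string $w$. Shorter strings are padded with zeros. Distinct polynomials of degree less than $\lambda$ agree at fewer than $Q/2$ points, so $\norm{G(w)-G(w')}\ge1$ for $w\ne w'$. By \eqref{eq:kv}, for $h\neq0$ we can list in polynomial time all $w$ with
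\begin{equation}\label{eq:decode}
\abs{\ip{h,G(w)}}\ge2\lambda^{-1/2}\norm h .
\end{equation}
We refer to this as \emph{decoding} $h$.

In the next condition, $\theta\in(0,1)$ is fixed and $\lambda\to\infty$. Efficient means polynomial time in $\lambda$. The objects and algorithms may depend on a public string of polynomial length.

\begin{cond}[Details that can be opened at level $\theta$]\label{cond:b}\mbox{}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item\label{b1} Membership in $\W\subseteq\{0,1\}^\lambda$ is efficiently decidable. The map $F\colon\W\to\{0,1\}^\lambda$ is injective and efficiently computable.
\item\label{b2} The unit vectors $v_w\in\R^d$ are efficiently computable from $w$. Their non-zero entries all equal one rational number, which does not depend on $w$.
\item\label{b3} Given $F(w)$ and a rational $h\ne0$ with $\ip{h,v_w}^2\ge\theta\norm h^2$, one can efficiently compute $w$.
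\end{enumerate}
\end{cond}

\subsection{Exact ReLU implementation}

\begin{theorem}[Autoencoders of polynomial size]\label{thm:relu}
Let Condition~\ref{cond:b} hold with $\theta<1-L^{-2}$, and let $\eps\in(0,1)$. There are constants $S\in\mathbb N$ and $r_0>0$, depending only on $\theta,L,\eps$, with the following property. For all large $\lambda$, one can efficiently construct ReLU networks $\Eo\colon\R^k\times\R^d\to\R^k$ and $\Do\colon\R^k\to\R^k\times\R^d$ with rational weights such that:
\begin{enumerate}[label=(\alph*)]
\item\label{r-a} \ref{a1} holds, and $(1+\eps)^{-1}\norm{\xi-\xi'}\le\norm{\Do(\xi)-\Do(\xi')}\le(1+\eps)\norm{\xi-\xi'}$ for all $\xi,\xi'$.
\item\label{r-b} The signals $x_w\coloneqq(S\,G(F(w)),v_w)$ lie in $\M$. If $x,x'\in\M$ and $x-x'=(\xi,h)$, then $\norm h\le\eps\norm\xi$, or $h\in\R v_w$ for some $w$. If $x'=x_{w'}$, we can take $w=w'$.
\item\label{r-c} $\norm{\No(x_w+e)-x_w}\le(1+\eps)\norm{P_we}$ whenever $\norm e\le r_0$.
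\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The maps.} Choose $\theta'\in(\theta,1-L^{-2})$, and then $\eta>0$ with $(1+2\eta)^3\le L\sqrt{1-\theta'}$ and $(1+2\eta)^2\le1+\eps$. Choose a rational $\tau$ with
\[
1+\eta\le\tau\sqrt{(1-\theta')/\theta'}\le1+2\eta ,
\]
and an integer $S\ge8R+2R/\eps$. Apply Section~\ref{ssec:flat} with $\sigma_w\coloneqq S\,G(F(w))$ and $u_w\coloneqq G(w)$. The centers have mutual distance at least $S$ because $F$ is injective. Since $\sqrt{1+\tau^2}\le(1+2\eta)/\sqrt{1-\theta'}$, Proposition~\ref{prop:geo} gives \ref{r-a}--\ref{r-c}.

We modify the encoder by first clipping the entries of $h$ to $[-R-1,R+1]$. Clipping is non-expansive and fixes all points within distance one of $\M$, so \ref{r-a}--\ref{r-c} remain true. The function $\Delta(\xi,h)\coloneqq\Eo(\xi,h)-\xi$ vanishes for $\norm\xi\ge S+2R$. It is therefore unchanged if we also clip the entries of $\xi$ to $[-S-2R,S+2R]$. It remains to compute $\Delta(z)$ for $z=(\xi,h)$ in the resulting box.

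\emph{Step 2: Evaluation when $w$ is known.} Maxima and minima are ReLU operations. A piecewise affine function is a maximum of minima of its affine pieces \cite{ovchinnikov}, so $\varphi^{\pm1}$ are networks of constant size.

To obtain $\nu$ on $\R^d$, let $\nu_2$ be the maximum of the inner products with $\mathcal O(d/\eta)$ rational vectors in the unit disc, chosen such that $\nu_2(\zeta)\ge(1-\eta/(2d))\norm\zeta$. Set $\nu(x_1)\coloneqq\abs{x_1}$ and $\nu(x_1,\dots,x_j)\coloneqq\nu_2(\nu(x_1,\dots,x_{j-1}),x_j)$. By induction, $\nu$ is $1$-Lipschitz and satisfies \eqref{eq:nu}. We do the same on $\R^k$.

The vectors $\sigma_w,u_w,v_w$ are fixed multiples of bit vectors. The product of a bit $\beta$ and a number $s\in[-C,C]$ equals $\max\{-C\beta,\min\{s,C\beta\}\}$. On the box, all quantities in \eqref{eq:enc} are polynomially bounded. Hence one network of polynomial size computes $\Eo_w(z)-\xi$ from $z$ and the three bit vectors. An additional bit switches its output to zero.

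\emph{Step 3: Finding $w$.} Let $(\tilde\xi,\tilde h)$ be a rational point within distance $\omega$ of $z$, where $\omega\le1/(4R)$ is a small rational constant. Consider the following algorithm.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item\label{s1} Decode $\tilde\xi$ and look for a string $\kappa$ with $\norm{\tilde\xi-S\,G(\kappa)}\le3R$.
\item\label{s2} Collect candidates $w$ by decoding $\tilde\xi-S\,G(\kappa)$ and by running \ref{b3} on $(\kappa,\tilde h)$ up to its time bound.
\item Return a candidate with $w\in\W$ and $F(w)=\kappa$. If there is no such $\kappa$ or $w$, report failure.
\end{enumerate}
If the algorithm returns $w$, then $\norm{\xi-\sigma_w}\le4R$. So $\xi$ lies in no other cell, and $\Delta(z)=\Eo_w(z)-\xi$.

We claim that failure implies $\Delta(z)=0$. Suppose that $\Delta(z)\ne0$, and take $w$ from Proposition~\ref{prop:geo}\ref{g-d}. Then $\norm{\tilde\xi-\sigma_w}\le3R\le\frac38\norm{\sigma_w}$. For large $\lambda$, step \ref{s1} therefore finds $\kappa=F(w)$, and no other string passes its test. Under the first alternative in \eqref{eq:active},
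\[
\abs{\ip{\tilde\xi-\sigma_w,G(w)}}\ge\frac1{4R}\ge\frac{\norm{\tilde\xi-\sigma_w}}{12R^2},
\]
so decoding finds $w$ for large $\lambda$. Under the second alternative, $\norm h>1/(2R)$, and the choice of $\tau$ gives $\ip{h,v_w}^2>\theta'\norm h^2$. If $\omega$ is small in terms of $R,\theta,\theta'$, then $\tilde h$ satisfies the hypothesis of \ref{b3}. In both cases $w$ is among the candidates, which proves the claim.

The algorithm and the computation of the bit vectors can be written as a Boolean circuit of polynomial size. Its gates are realized by $\min\{\beta,\beta'\}$ and $1-\beta$. Together with Step~2, we obtain a network that computes $\Delta(z)$ exactly from $z$ and the bits of any $\omega$-approximation of $z$ on a given grid.

\emph{Step 4: Quantization.} A continuous network cannot produce exact bits for every input. We use shifted grids and a median, in the spirit of \cite{lu}. Set $n_0\coloneqq k+d$, $\mu\coloneqq\omega/n_0$ and $\mu'\coloneqq\mu/(2n_0+1)$. For $j=0,\dots,2n_0$, consider the grid $j\mu'+\mu\mathbb Z$. For each coordinate $z_i$ and each of the polynomially many relevant grid points $g$, compute
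\[
\min\{1,((z_i-g)/\mu')_+\}.
\]
This number is a bit unless $z_i\in(g,g+\mu')$. If all these numbers are bits, they describe an $\omega$-approximation of $z$ in unary.

The exceptional intervals of all grids are pairwise disjoint. Each coordinate therefore spoils at most one grid, and at least $n_0+1$ grids yield exact bits. Run one copy of the network from Step~3 for each grid. A majority of the outputs equals $\Delta(z)$, and hence so does their coordinatewise median. The median is computed by a sorting network of maxima and minima.

The function $\Do(\xi)-(\xi,0)$ is realized in the same way, using \eqref{eq:dec} and $h=0$.
\end{proof}

\section{Application to sparse view and random sampling}\label{sec:application}

In this section we choose the details $v_w$ such that they can be opened at level $\theta$, but cannot be inferred from a smaller fraction of their entries.

\begin{definition}[$(L,\eps)$-model]\label{def:model}
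An $(L,\eps)$-model is a sequence, indexed by large $\ell\in\mathbb N$, of ReLU networks $\Eo,\Do$ with rational weights and random rational signals $x^\dagger\in\M\subseteq\R^n$, with the following properties.
\begin{itemize}
\item The networks can be constructed, and $x^\dagger$ can be sampled, in time polynomial in $\ell$.
\item The networks satisfy Theorem~\ref{thm:relu}\ref{r-a}.
\item There are $C,r_0>0$, independent of $\ell$, such that every signal satisfies $\norm{x^\dagger}\le C$ and $\norm{\No(x^\dagger+e)-x^\dagger}\le(1+\eps)\norm{Pe}$ for $\norm e\le r_0$. Here $P$ is an orthogonal projection of rank $k+1$ that depends on $x^\dagger$.
\end{itemize}
\end{definition}

An \emph{efficient reconstruction} $\Bo$ is a sequence of Boolean circuits of size polynomial in $\ell$, acting on rational data. The circuits may depend on the model in any way. This includes every polynomial-time algorithm that reads the network weights. It also includes every reconstruction network of polynomial description length, regardless of the time and data spent on training it. Randomized methods are covered by fixing their best random seed.

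\subsection{Sparse view sampling}

Split the coordinates of $\R^n$ into $N$ blocks of equal size, called \emph{views}. For $I\subseteq\{1,\dots,N\}$, let $\Ko_I$ be the restriction to the views in $I$. Its sampling rate is $\abs I/N$.

\begin{cond}[Injective one-way function]\label{cond:owf}
There are sets $\mathcal S_\ell$ of bit strings, injective maps $g_\ell$ from $\mathcal S_\ell$ to bit strings, and random elements $s\in\mathcal S_\ell$ such that:
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item All strings have a fixed length polynomial in $\ell$. In polynomial time, one can decide membership in $\mathcal S_\ell$, evaluate $g_\ell$ and sample $s$.
\item\label{c2} For every sequence of circuits of polynomial size, the probability of computing $s$ from $g_\ell(s)$ tends to zero.
\end{enumerate}
\end{cond}

Any injective one-way function on $\{0,1\}^\ell$ that is secure against circuits satisfies this condition.

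\begin{theorem}[Exact threshold for sparse view sampling]\label{thm:views}
Let $N\ge2$ and $L>1$ satisfy $1/N<1-L^{-2}$, and let $\eps\in(0,1)$. Condition~\ref{cond:owf} holds if and only if there is an $(L,\eps)$-model with the following properties for every non-empty $I\subseteq\{1,\dots,N\}$, where $\rho\coloneqq\abs I/N$.
\begin{enumerate}[label=(\alph*)]
\item\label{v-a} For all $x,x'\in\M$, we have $\norm{\Ko_I(x-x')}^2\ge(1-\eps)\rho\norm{x-x'}^2$. In particular, Proposition~\ref{prop:est}\ref{est-a} applies to every signal in $\M$.
\item\label{v-b} If $\rho\ge1-L^{-2}$, then \eqref{eq:linear} holds for every signal in $\M$, with some $q<1$ independent of $\ell$.
\item\label{v-c} If $\rho<1-L^{-2}$, then a linear reconstruction of $x^\dagger$ from $\Ko_Ix^\dagger$ has squared error $1-\rho$. For every efficient reconstruction $\Bo$ and every $\gamma>0$,
\begin{equation}\label{eq:hard}
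\lim_{\ell\to\infty}\mathbb P\bigl(\norm{\Bo(\Ko_Ix^\dagger)-x^\dagger}^2\le1-\rho-\gamma\bigr)=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Condition~\ref{cond:owf}. Let $t$ be the largest integer with $t/N<1-L^{-2}$, so that $1\le t\le N-1$. Choose $\theta\in(t/N,1-L^{-2})$. Then choose $L'\in(1,L)$ and $\eps'\in(0,\eps]$ with
\begin{equation}\label{eq:slack}
\theta<1-(L')^{-2},\qquad q\coloneqq L'\sqrt{1-(1-\eps')(1-L^{-2})}<1 .
\end{equation}

\emph{The model.} We use the replicated secret sharing of Ito, Saito and Nishizeki \cite{ito}. For every $T\subseteq\{1,\dots,N\}$ with $\abs T=t$, draw an independent copy $s_T$ of $s$. Set
\[
w\coloneqq(s_T)_T,\qquad F(w)\coloneqq(g_\ell(s_T))_T,\qquad w_i\coloneqq(s_T)_{T\not\ni i}\quad(1\le i\le N).
\]
Let $\W$ consist of all tuples with entries in $\mathcal S_\ell$, and pad all strings to a common polynomial length $\lambda\ge\ell$. Define $\iota\colon\R^k\to\R^{Nk}$ by $\iota\xi\coloneqq(\xi,\dots,\xi)/N$, so that $\norm{\iota\xi}^2=\norm\xi^2/N$. The details are the unit vectors
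\[
v_w\coloneqq(v_{w,1},\dots,v_{w,N}),\qquad v_{w,i}\coloneqq\iota G(w_i).
\]

Properties \ref{b1} and \ref{b2} are clear. For \ref{b3}, let $h=(h_1,\dots,h_N)\ne0$ satisfy $\ip{h,v_w}^2\ge\theta\norm h^2$, and set $\beta\coloneqq(\sqrt\theta-\sqrt{t/N})/2$. Call $i$ good if $\abs{\ip{h_i,v_{w,i}}}>\beta\norm{h_i}/\sqrt N$. If at most $t$ indices were good, the Cauchy--Schwarz inequality would give
\[
\abs{\ip{h,v_w}}\le\bigl(\sqrt{t/N}+\beta\bigr)\norm h<\sqrt\theta\,\norm h .
\]
Hence every $T$ misses a good index $i$. For this index, $\abs{\ip{\iota^\top h_i,G(w_i)}}>\beta\norm{\iota^\top h_i}$. For large $\ell$, decoding $\iota^\top h_i$ thus yields a list containing $w_i$, which in turn contains $s_T$. We decode all $N$ blocks and identify each $s_T$ by testing membership in $\mathcal S_\ell$ and comparing with $g_\ell(s_T)$. This proves \ref{b3}.

Apply Theorem~\ref{thm:relu} with $L'$ and $\eps'$. Let $\Jo$ be the linear isometry for which the $i$-th view of $\Jo(\xi,h)$ is $(\iota\xi,h_i)$. The networks $\Eo\circ\Jo^\top$ and $\Jo\circ\Do$, with the signal $x^\dagger\coloneqq\Jo x_w$, form an $(L',\eps')$-model and hence an $(L,\eps)$-model.

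\ref{v-a}, \ref{v-b}: We have $\norm{\Ko_I\Jo(\xi,h)}^2=\rho\norm\xi^2+\sum_{i\in I}\norm{h_i}^2$. If $h\in\R v_w$, this equals $\rho\norm{(\xi,h)}^2$. If $\norm h\le\eps'\norm\xi$, it is at least $(1-\eps')\rho\norm{(\xi,h)}^2$. Theorem~\ref{thm:relu}\ref{r-b} therefore gives \ref{v-a} with $\eps'$. Proposition~\ref{prop:est}\ref{est-b} and \eqref{eq:slack} give \ref{v-b}.

\ref{v-c}: The linear reconstruction keeps the measured views, copies their common first half to the other views, and fills the rest with zeros. Its squared error is $\sum_{i\notin I}\norm{v_{w,i}}^2=1-\rho$.

Now let $\Bo$ be efficient and fix $i\notin I$. Since $\abs I\le t\le N-1$, there is a set $T\supseteq I$ with $\abs T=t$ and $i\notin T$. We build a circuit for inverting $g_\ell$. Given $g_\ell(s)$, it treats $s$ as $s_T$ and samples all other entries of $w$. It then knows $F(w)$. It also knows $w_j$ for $j\in I$, because these strings do not contain $s_T$. So it can compute $\Ko_Ix^\dagger$, with the correct distribution, and apply $\Bo$.

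Let $\hat h_i$ be the second half of the $i$-th view of the output. The circuit decodes $\iota^\top\hat h_i$ and tests the resulting candidates for $s_T$. By \eqref{eq:decode}, it finds $s$ unless
\begin{equation}\label{eq:uncorrelated}
\abs{\ip{\hat h_i,v_{w,i}}}\le2\lambda^{-1/2}\norm{\hat h_i}\,\norm{v_{w,i}} .
\end{equation}
By \ref{c2}, inequality \eqref{eq:uncorrelated} holds with probability tending to one. It implies $\norm{\hat h_i-v_{w,i}}^2\ge(1-4/\lambda)/N$. A union bound and summation over $i\notin I$ prove \eqref{eq:hard}.

\emph{The converse.} Suppose that a model with \ref{v-a} and \ref{v-c} exists. Let $\mathcal S_\ell$ consist of the canonical encodings of those rational points of $\M$ whose length is at most the output length of the signal sampler, padded to a common length. Membership is decided in polynomial time by testing $\No(x)=x$ in rational arithmetic. Set $g_\ell(x)\coloneqq\Ko_{\{1\}}x$ and $s\coloneqq x^\dagger$. The map $g_\ell$ is injective by \ref{v-a}. It satisfies \ref{c2} by \eqref{eq:hard} with $\rho=1/N$ and $\gamma=(1-\rho)/2$.
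\end{proof}

\begin{corollary}[Inapproximability of the aNETT functional]\label{cor:anett}
In the situation of Theorem~\ref{thm:views}\ref{v-c}, let $y=\Ko_Ix^\dagger$ and let $\alpha=\alpha(\ell)>0$ be arbitrary. Then $\min\A_{\alpha,y}\le\alpha\norm{\Eo(x^\dagger)}_1$, whereas every efficient reconstruction satisfies
\[
\A_{\alpha,y}(\Bo(y))\ge(1-\eps)\rho(1-\rho)/10
\]
with probability tending to one.
\end{corollary}

\begin{proof}
The first bound is the value at $x^\dagger$. The second follows from Proposition~\ref{prop:est}\ref{est-a} and \eqref{eq:hard} with $\gamma=(1-\rho)/10$.
\end{proof}

In our model $\norm{\Eo(x^\dagger)}_1\le(S+1)\sqrt k$. Taking $\alpha=2^{-n}$ shows that the minimum cannot be approximated efficiently even within a factor $2^{n/2}$.

\subsection{Random sampling}

We next let $\Ko_\Omega$ keep each coordinate independently with probability $\rho$. Such a mask sees a part of every view, so we need different details. We use the graph of a single polynomial, an idea related to the fuzzy vault of Juels and Sudan \cite{juels}. The threshold is again sharp, because the square of the decoding level in \eqref{eq:kv} is asymptotically the fraction of values that determines the polynomial.

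\begin{cond}[Lossy functions]\label{cond:lossy}
There are two polynomial-time samplers for circuits $F$ with $\ell^2$ input bits. The first produces injective functions. The second produces functions with at most $2^\ell$ values. No sequence of circuits of polynomial size distinguishes the two distributions with non-negligible advantage.
\end{cond}

Peikert and Waters \cite{pw} construct such functions from the decisional Diffie--Hellman assumption, which we take here against circuits of polynomial size.

\begin{theorem}[Threshold for random sampling]\label{thm:pixels}
Let Condition~\ref{cond:lossy} hold, and let $L>1$, $\eps\in(0,1)$ and $0<\rho_0<1-L^{-2}$. There is an $(L,\eps)$-model, generated from a random public string, with the following properties for every rational $\rho\in(0,1)$. Each holds with probability tending to one over the public string, the signal and the independent mask $\Omega$.
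\begin{enumerate}[label=(\alph*)]
\item\label{p-a} For all $x\in\M$, we have $\norm{\Ko_\Omega(x-x^\dagger)}^2\ge(1-\eps)\rho\norm{x-x^\dagger}^2$.
\item\label{p-b} If $\rho\ge1-L^{-2}$, then \eqref{eq:linear} holds with some $q<1$ independent of $\ell$.
\item\label{p-c} Let $\rho\le\rho_0$ and $\gamma\in(0,1)$. A linear reconstruction has squared error at most $1-\rho+\gamma$. Any given efficient reconstruction that receives the public string, $\Omega$ and $\Ko_\Omega x^\dagger$ has squared error at least $1-\rho-\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose rational numbers $\rho_1,\theta$ with $\rho_0<\rho_1<\theta<1-L^{-2}$, and choose $L',\eps'$ as in \eqref{eq:slack}. In this proof, $N$ is the power of four in $[\ell,4\ell)$ and $t\coloneqq\lfloor\rho_1N\rfloor$.

Let $\W$ be the set of polynomials $f$ of degree less than $t$ over $\F_N$. For large $\ell$, each is described by at most $\ell^2$ bits. The public string is a random injective $F$ from Condition~\ref{cond:lossy}, and $v_f\coloneqq\Gamma(f)\in\R^{N\times N}$. After padding, \ref{b1} and \ref{b2} hold. Property \ref{b3} follows from \eqref{eq:kv} for large $\ell$, since $F(f)$ identifies the correct member of the list.

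Apply Theorem~\ref{thm:relu} with $L'$ and $\eps'$. Let $\Jo(\xi,h)$ be the $N\times(k+N)$ image whose left block has all rows equal to $\xi/\sqrt N$ and whose right block is $h$. Transfer the networks by this isometry, and set $x^\dagger\coloneqq\Jo x_f$ for a uniformly random $f$.

\ref{p-a}, \ref{p-b}: We use Hoeffding's inequality and the fact that $k$ is polynomial in $N$. With probability tending to one, $\Omega$ contains a fraction $\rho+o(1)$ of each left column, of the graph of $f$, and of the whole right block. On this event,
\[
\norm{\Ko_\Omega\Jo(\xi,h)}^2\ge(1-\eps')\rho\norm{(\xi,h)}^2
\]
for large $\ell$, both if $h\in\R v_f$ and if $\norm h\le\eps'\norm\xi$. Theorem~\ref{thm:relu}\ref{r-b} gives \ref{p-a}, and \ref{p-b} follows as before.

\ref{p-c}: On the same event, the unmeasured part $v_f'$ of $v_f$ satisfies $\norm{v_f'}^2=1-\rho+o(1)$. This is the squared error of the linear map that completes the constant left columns and fills the right block with zeros.

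For the lower bound, we may assume that $\gamma$ is rational. Let $\hat h$ be the right block of the reconstruction, with its entries in $\Omega$ set to zero. Let $\mathcal E$ be the event $\ip{\hat h,v_f}>\gamma\norm{\hat h}$. Outside $\mathcal E$,
\[
\norm{\hat h-v_f'}^2\ge\norm{\hat h}^2-2\gamma\norm{\hat h}+\norm{v_f'}^2\ge\norm{v_f'}^2-\gamma^2 .
\]
It therefore suffices to show that $\mathbb P(\mathcal E)\to0$. Given $F$, one can efficiently sample $f$ and $\Omega$, form the data, run the reconstruction and test $\mathcal E$. By Condition~\ref{cond:lossy}, we may thus replace $F$ in this experiment by a function with at most $2^\ell$ values.

Set $\beta\coloneqq(\rho_1-\rho_0)/4$. Fix such an $F$ and a mask with at most $(\rho_0+\beta)N^2$ entries in the right block. Let $I\coloneqq\{i:(i,f(i))\in\Omega\}$. Any $t$ values of $f$ are independent and uniform. By Chebyshev's inequality, $\abs I\le(\rho_0+2\beta)N$ with probability $1-\mathcal O(1/N)$. The data, and hence $\hat h$, are determined by the triple $(F(f),I,f|_I)$.

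Call a position heavy if the entry of $\hat h$ there exceeds $\gamma\norm{\hat h}/(2\sqrt N)$. There are at most $4N/\gamma^2$ heavy positions. If $j$ of them lie on the graph of $f$, then
\[
\ip{\hat h,v_f}\le\bigl(\gamma/2+\sqrt{j/N}\bigr)\norm{\hat h}.
\]
On $\mathcal E$, the graph therefore contains at least $j_0\coloneqq\lfloor N\min\{\gamma^2/4,\beta\}\rfloor$ heavy positions. They lie in distinct rows outside $I$, since $\hat h$ vanishes on $\Omega$.

We finish with a union bound. There are at most $2^\ell$ choices for $F(f)$, at most $2^N$ choices for $I$, and $N^{\abs I}$ choices for $f|_I$. For each triple, there are at most $2^{4N/\gamma^2}$ choices of $j_0$ heavy positions. Each complete choice prescribes $\abs I+j_0\le t$ values of $f$, and so has probability at most $N^{-\abs I-j_0}$. Hence
\[
\mathbb P(\mathcal E)\le o(1)+2^{\ell+N+4N/\gamma^2}N^{-j_0}.
\]
This tends to zero, because $\ell\le N$ and $j_0$ grows linearly in $N$.
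\end{proof}

\subsection{Discussion}

Both theorems carry over to sampling in another orthonormal basis, since a change of basis can be absorbed in the outer linear layers. The weights remain rational if the basis is rational. Theorem~\ref{thm:views} also applies to nested operators whose row spaces have dimensions $n/N,2n/N,\dots,n$. After orthogonalization, the $j$-th operator carries the same exact information as the first $j$ views. In this case the hard model depends on the acquisition system.

The results distinguish two ways in which more data can help a fixed autoencoder. More data may be needed to determine the signal, or only to compute it. In Theorem~\ref{thm:views}, all views after the first serve the second purpose. The details are computationally inaccessible up to the threshold and are recovered completely from there on, without retraining. We do not claim that this mechanism explains the experiments in \cite{anett}. Our networks are constructed rather than trained, and the theorems make no statement about a particular image class.

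The theorems do limit what can be deduced from stability of the networks and a restricted isometry. The sparse view experiment in \cite{anett} uses $40\cdot768$ measurements for $512^2$ pixels, a sampling rate below $0.12$. At this rate, a general polynomial-time guarantee based on these properties requires $L<1.07$. Exactness of the autoencoder, near-isometry of the decoder and denoising of small perturbations do not relax this requirement. Guarantees below the threshold must use further structure. Examples are a nearly exact metric projection \cite{shah,peng} and accurate denoising at all noise levels \cite{metzler}.

\section{Conclusion}\label{sec:conclusion}

We have shown that $1-L^{-2}$ is the critical sampling rate for polynomial-time reconstruction with $L$-Lipschitz autoencoders under subsampling. Above this rate, a projected iteration attains the order of accuracy of aNETT minimizers. Below it, the minimizers can remain accurate while no efficient method improves on a linear reconstruction for typical signals. For sparse view sampling, the existence of this gap is equivalent to the existence of injective one-way functions.

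Our proofs do not cover a dense Gaussian matrix drawn independently of the model. Whether the same threshold holds there, for networks with public weights and under a standard complexity assumption, remains open.

\end{document}
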